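# THE SET OF INFLOWS FOR WHICH A TRAFFIC NETWORK IS GLOBALLY STABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which sets of inflow levels can make the uncongested equilibrium point of a discrete-time traffic network globally exponentially stable. The networks have rational data, two-piece linear demand functions, proportional merges, non-FIFO diverges and sufficient storage, and they may contain cycles. Their inflows are constant, below capacity, and scaled by a common level. Without capacity drop, every level is stable. If a relative capacity drop of at most $\varepsilon$ is allowed, for any rational $\varepsilon\in(0,1/2]$, then the stable levels in $[1,1+\varepsilon/10]$ can form any effectively open set, and no other sets occur. This remains true for networks with no congested equilibrium and no periodic congestion. Consequently, global stability at a given rational level is undecidable for one fixed network, and the critical level of a network can be a non-computable number.

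**Keywords:** discrete-time systems, traffic networks, capacity drop, global stability, undecidability.

## 1. Introduction

This paper has three aims:

- to describe the sets of inflow levels at which a traffic network recovers from every initial congestion;
- to show that neither uniqueness of the equilibrium nor any algorithmic test characterizes Global Exponential Stability (GES) for general networks with capacity drop;
- to find the order of the conservatism that no such test can avoid.

Karafyllis and Papageorgiou [12] introduced a network version of the cell transmission model [6] in which the demand of a cell may fall when the cell is congested. They obtained sufficient conditions for GES of the uncongested equilibrium point from trapping regions and vector Lyapunov functions. In their Example 4.5 they ask for which values of a parameter a freeway is GES, and their algorithm approaches the value at which congested equilibria appear. For general networks they expect a trade-off between checkability and conservatism. This raises two questions. Can a better criterion remove the trade-off? Is the stability boundary at least computable?

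Exact results are known for monotone models, both for freeways [8] and for continuous-time networks [15]. With capacity drop, the later works [11,13] achieve GES by feedback. Persistent congestion can also be caused by first-in-first-out (FIFO) blocking at diverges [10,15,17], a mechanism that is absent from the model of [12]. Stability is undecidable for saturated linear systems [3], for priority queueing networks [7], and for polynomial vector fields [14,18]. Those constructions use signed couplings or scheduling rules, which are not available here. We know of no earlier description of the possible stability sets of a traffic model.

Our main result (Theorem 2.2) answers both questions negatively by giving such a description. Section 3 reduces GES to a property of solutions defined for all times. Section 4 encodes an arbitrary effectively open set in a constrained piecewise affine system. It uses the stack coding of Moore [16], Hooper's idea of nested restarts [9], Bennett's history tape [2], and the minimal Turing machine of Cassaigne, Ollinger and Torres-Avilés [5]. Section 5 builds a network that generates the trajectories of that system and checks them, using mixed-integer constraints in the manner of [1]. Section 6 adds a switch that clears the whole network unless every check can be passed forever.

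**Notation.**

* Vector inequalities are componentwise, and $P'$ is the transpose of $P$.
* A set $O\subseteq\Re$ is *effectively open* if it is the union of a possibly empty family of open intervals with rational endpoints that can be listed by a program.
* An *entire solution* is a solution defined for all $t\in\mathbb Z$.
* For a sequence $(e_k)_{k\in\mathbb Z}$ and a given integer $T\ge2$, the *pulse train* $\langle e\rangle(t)$ equals $e_k$ at $t=kT$, equals $-e_k$ at $t=kT+1$, and is zero otherwise.
* For a $T$-periodic sequence $b$, we put $\hat b(k)=\sum_{t=0}^{T-1}b(t)\exp(-2\pi \mathrm{i}kt/T)$.

## 2. The Stability Set of a Traffic Network

Fix a rational wave speed $c\in(0,1]$. Cell $i\in\{1,\dots,n\}$ has parameters $\delta_i,R_i>0$ and $\kappa_i\ge0$ with $\kappa_iR_i<\delta_i$. It holds $x_i\in[0,a_i]$ vehicles, where $a_i=\delta_i+R_i/c$. Its demand and supply are

$$f_i(x_i)=\min\big(x_i,\ \delta_i-c\kappa_i(x_i-\delta_i)\big),\qquad y_i=c(a_i-x_i). \tag{2.1}$$

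Thus $\delta_i$ is both the capacity and the critical content, and $f_i=\delta_i-\kappa_i(R_i-y_i)$ for $x_i\ge\delta_i$. The *drop* of the cell is $\kappa_iR_i/\delta_i=1-f_i(a_i)/\delta_i$. The cell is *flat* if $\kappa_i=0$.

Let $P=\{p_{i,j}\}$ be the non-negative turning rates, with $p_{i,i}=0$ and exit rates $Q_i=1-\sum_jp_{i,j}\ge0$. Let $v_i\ge0$ be the external inflows. The dynamics on $S=\prod_i[0,a_i]$ are

$$x_i^+=x_i+\min(y_i,D_i)-\Big(Q_i+\sum_jp_{i,j}s_j\Big)f_i(x_i), \tag{2.2}$$

$$D_i=v_i+\sum_jp_{j,i}f_j(x_j),\qquad s_i=\min(1,y_i/D_i),$$

with $s_i=1$ if $D_i=0$. We write $x^+=F(x)$; the map $F:S\to S$ is continuous. Cell $i$ *blocks* when $s_i<1$. For $c=1$ this is model (3.11) of [12], without disturbances, with demand functions of the form (3.31) there and unit free-flow slope. As in the freeway model of [12], we allow $v_i=0$.

We use the following assumptions.

**(H1)** *From every cell, a path of positive turning rates leads to a cell with $Q_i>0$.*

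**(H2)** *$R_i\ge\max(\delta_i,\bar D_i)$ for all $i$, where $\bar D_i=v_i+\sum_jp_{j,i}\delta_j$.*

**(H3)** *$x^*:=(I-P')^{-1}v$ satisfies $x_i^*<\delta_i$ for all $i$.*

By (H1), the spectral radius of $P$ is less than 1. By (H2), a cell with $x_i\le\delta_i$ does not block. By (H3), $x^*$ is an uncongested equilibrium point. It is GES if there are $M,\sigma>0$ with $|x(t)-x^*|\le Me^{-\sigma t}|x(0)-x^*|$ for all solutions and all $t\ge0$.

Fix a rational $\varepsilon\in(0,1/2]$, and put $\bar\theta=1+\varepsilon/10$.

**Definition 2.1:** *A network with inflows $\theta v$, $\theta\in[0,\bar\theta]$, is admissible if its data are rational and (H1)–(H3) hold at $\theta=\bar\theta$. Its stability set $\Lambda$ consists of the levels $\theta\in[0,\bar\theta]$ at which $x^*$ is GES. Its critical level is $\theta^*=\sup\{\theta:[0,\theta]\subseteq\Lambda\}$.*

**Theorem 2.2:**

**(a)** *For every admissible network, $\Lambda$ is the intersection of $[0,\bar\theta]$ with an effectively open set. If all drops are zero, then $\Lambda=[0,\bar\theta]$.*

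**(b)** *From a program listing an effectively open set $O$, one can compute an admissible network with all drops at most $\varepsilon$ such that*

$$\Lambda=[0,1)\cup\big(O\cap[1,\bar\theta]\big).$$

*At every level $\theta\in[0,\bar\theta]$, the point $x^*$ is the only equilibrium and the only periodic solution of this network. At every level outside $\Lambda$, some solution does not converge to $x^*$.*

**Corollary 2.3:** *The following hold in the class of admissible networks with drops at most $\varepsilon$.*

**(a)** *There is a fixed network for which no algorithm decides GES at a given rational level.*

**(b)** *There is a network with $\Lambda=[0,\theta^*)$ and $\theta^*$ not computable.*

**(c)** *Every network satisfies $(1-\varepsilon)\bar\theta\le\theta^*\le\bar\theta$. No algorithm returns, for every network, a rational $\tau$ with $\tau\le\theta^*<(1+\varepsilon/10)\tau$.*

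**Proof:** Let $\mathcal H\subset\{1,2,\dots\}$ be the halting set. For (a), take a computable sequence of disjoint rational open intervals in $[1,\bar\theta]$, and let $O$ be the union of those with index in $\mathcal H$. For (b), take $O=(0,\ 1+\frac{\varepsilon}{10}\sum_{k\in\mathcal H}2^{-k})$.

For (c), if $\theta\le(1-\varepsilon)\bar\theta$ then $x_i^*<f_i(a_i)$ for all $i$, and Proposition 3.3 below gives GES. Next, let $O=\Re$ if a given program halts and $O=\emptyset$ otherwise. Then $\theta^*$ equals $\bar\theta$ or $1$, respectively, so $\tau>1$ exactly when the program halts. $\lhd$

**Remark 2.4:**

- **(a)** By Corollary 2.3(c), the worst-case conservatism of the best algorithm is of order $\varepsilon$.
- **(b)** The levels at which GES fails may form a Cantor set. Stability can therefore be lost and regained infinitely often as the inflows increase.
- **(c)** The networks of Theorem 2.2(b) are large, contain cycles, and have exactly tuned parameters. The theorem does not exclude exact criteria for special topologies such as freeways.

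## 3. Stability Criteria by Means of Entire Solutions

Along an entire solution, we write $X_i=\sup_tx_i(t)$ and $Y_i=\inf_ty_i(t)=c(a_i-X_i)$. Since $S$ is compact, every sequence of time shifts of an entire solution has a subsequence converging pointwise to an entire solution.

**Lemma 3.1:** *Assume (H2). Suppose that, along an entire solution, the actual outflow of cell $i$ is at least $h(f_i(x_i(t)))$, where $h$ is non-decreasing and 1-Lipschitz. Then*

$$h(f_i(X_i))\le\min\big(Y_i,\ \sup_tD_i(t)\big).$$

*In particular, if the cell is flat and $h(\delta_i)\le\delta_i$, then $Y_i\ge h(\delta_i)$.*

**Proof:** Let $U=\sup_tD_i(t)$ and $H(x)=x-h(f_i(x))+\min(c(a_i-x),U)$. On $[0,\delta_i]$ the last term is constant by (H2), and $x-h(x)$ is non-decreasing. On $[\delta_i,a_i]$, both $-h(f_i(x))$ and $x+\min(c(a_i-x),U)$ are non-decreasing. Hence $x_i(t+1)\le H(x_i(t))\le H(X_i)$, and so $X_i\le H(X_i)$. This is the first claim. For the second, note that $X_i\le\delta_i$ implies $Y_i\ge R_i\ge\delta_i$. $\lhd$

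The next lemma adapts the $\ell_1$ argument for monotone networks [15].

**Lemma 3.2:** *Assume (H1)–(H3). If an entire solution satisfies $f_i(X_i)>x_i^*$ for every $i$ with $X_i>\delta_i$, then it is identically $x^*$.*

**Proof:** Put $e_i=x_i-x_i^*$, $d_i=f_i(x_i)-x_i^*$ and $W=\sum_i\max(e_i,0)$. We have $d_i=e_i$ when $e_i\le0$, and $0<d_i\le e_i$ when $e_i>0$.

Fix $t$, and let $J=\{j:e_j(t+1)>0\}$ and $\pi_i=\sum_{j\in J}p_{i,j}$. If cell $j$ blocks at time $t$, then $x_j(t+1)\ge x_j-\delta_j+y_j\ge R_j>x_j^*$, so $j\in J$. Hence the flows leaving $J$ equal the attempted flows. The flows entering $J$ are at most the attempted flows. Subtracting the balance of $J$ at $x^*$ gives

$$W(t+1)\le\sum_{i\in J}\big(e_i-(1-\pi_i)d_i\big)+\sum_{i\notin J}\pi_id_i\le W(t).$$

The last inequality holds term by term. It is strict if $e_i>0$ and $\pi_i<1$ for some $i$.

A limit of shifts towards $t=-\infty$ is an entire solution that satisfies the same hypothesis and has $W$ constant, equal to $\sup_tW(t)$. Along it, $e_i\le0$ at all times if $Q_i>0$, or if $i$ has a successor $j$ with $e_j\le0$ at all times. By (H1) this covers every cell, so $\sup_tW(t)=0$. The original solution thus satisfies $x\le x^*$ and $e(t+1)=P'e(t)$. Being bounded on $\mathbb Z$, $e$ vanishes. $\lhd$

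**Proposition 3.3:** *Under (H1)–(H3), the following are equivalent:*

*(i) $x^*$ is GES;*

*(ii) $x^*$ is the only entire solution;*

*(iii) for some $m$, every $x\in F^m(S)$ satisfies $x_i<\delta_i$ for all $i$.*

*They hold if $x_i^*<f_i(a_i)$ for all $i$.*

**Proof:** (i) implies (ii) because $S$ is bounded. The compact sets $F^m(S)$ decrease, and every point of their intersection lies on an entire solution. Hence (ii) implies (iii).

Under (iii), $x(t+1)-x^*=P'(x(t)-x^*)$ for $t\ge m$. Also $|F(x)-x^*|\le L|x-x^*|$ on $S$ for some $L$, since $F$ is affine near $x^*$ and bounded. This gives (i). The last assertion follows from Lemma 3.2. $\lhd$

**Proof of Theorem 2.2(a):** For fixed $m$, condition (iii) is open in $\theta$. The map $F$ is semialgebraic in $(\theta,x)$. By Tarski's theorem [19], we can therefore decide whether (iii) holds for a given $m$ at all levels in a given rational interval. Listing the open intervals for which some $m$ succeeds proves the first claim. The second follows from the last assertion of Proposition 3.3. $\lhd$

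## 4. Guarded Affine Systems

**Definition 4.1:** *A guarded system is a finite family of pairs $(K_i,A_i)$, where $K_i\subset\Re^d\times[1,\bar\theta]$ is a compact rational polytope and $A_i$ is a rational affine map of $\Re^d$. A $\theta$-run is a sequence $(\zeta_k)_{k\in\mathbb Z}$ for which there are indices $i_k$ with $(\zeta_k,\theta)\in K_{i_k}$ and $\zeta_{k+1}=A_{i_k}\zeta_k$.*

We use the following result of [5] (see also [4, Section 1.3.1]). *There is a deterministic Turing machine with tape alphabet $\{0,1,2\}$ and no halting configuration whose moving-tape dynamical system is minimal.* Each step writes a symbol and moves the head by one square. Minimality means that every finite pattern, consisting of a state and a window of symbols around the head, occurs in the forward computation from every configuration. We call this machine the *scheduler*.

**Proposition 4.2:** *From a program listing an effectively open set $O$, one can compute a guarded system that has a $\theta$-run if and only if $\theta\in[1,\bar\theta]\setminus O$. None of its runs is periodic.*

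**Proof:** Code a stack over $\{0,\dots,b-1\}$ by $r\in[0,1]$. Pushing $s$ is the map $r\mapsto(r+2s)/(2b)$, whose image we denote by $J_s$. These intervals are disjoint. The top symbol is $s$ when $r\in J_s$, and popping is the inverse map. Every $r$ determines a maximal string of symbols that can be popped, finite or infinite.

With an integer-valued coordinate for the control state, each instruction of a stack machine becomes an invertible affine map with a polytope as guard. All guards will include the bounds on the coordinates and $\theta\in[1,\bar\theta]$. The scheduler is coded by two stacks. Any run of the coded scheduler follows, from time 0 on, a true computation: extend the two initial strings arbitrarily if they are finite.

*The worker.* We use a second deterministic stack machine, the *worker*, which never halts and never pops its bottom markers. It has two additional registers $\rho_1,\rho_2\in[0,2]$. By the operations $\rho\mapsto\rho/2+s$, $s\in\{0,1\}$, it can steer either register into any dyadic subinterval of $[0,2]$, regardless of its initial value. It also has a *test* instruction, guarded by $\theta\le\rho_1$ or by $\theta\ge\rho_2$.

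The worker lists all pairs of closed dyadic subintervals $E_1<E_2$ of $[0,2]$ whose convex hull lies in $O$. This is possible by compactness. For each pair it steers $\rho_j$ into $E_j$ and performs the test. For $\theta\in[1,\bar\theta]$ and any initial register values, all tests are passed if and only if $\theta\notin O$.

Add *reset* instructions, which push a marker on each worker stack and restore the initial control state. After a reset, the worker repeats its computation from the beginning, whatever lies below the markers. Finally, let every instruction, including a reset, push its name on an extra log stack. The operation *undo* reads the top of the log and applies the inverse of the corresponding affine map.

*The coupling.* Each step of the scheduler is accompanied by one operation on the worker:

- a reset, if the head moves right and leaves a 0 behind;
- the worker's next instruction, if the head moves right and leaves another symbol;
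- an undo, if the head moves left.

This defines the guarded system.

Let $\theta\in[1,\bar\theta]\setminus O$. Start the worker in its initial configuration, apply $N$ resets, and then run the coupled system for $N$ steps. The worker's state always results from a sequence of resets and ordinary instructions, so each requested operation is enabled. Thus there are arbitrarily long finite runs, and compactness gives a $\theta$-run.

Conversely, fix $n$ and start the scheduler on a tape filled with 2's. At some time the $n+1$ squares to the left of the head read $01^n$. The square containing this 0 has been visited. Consider the piece of the computation from its last visit up to that time. This piece depends on a finite pattern, so it occurs in every computation, and hence in every $\theta$-run.

In this piece, every left move is matched with an earlier right move, and matched operations cancel exactly on the worker's coordinates. The unmatched operations are one reset and $n$ ordinary instructions. So the first $n$ instructions of the worker are enabled for some initial register values. Since $n$ is arbitrary, $\theta\notin O$. Moreover, the left stack of the scheduler ends in $01^n$ at some time for each $n$. Its code therefore takes infinitely many values, and the run is not periodic. $\lhd$

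## 5. Realization of Guarded Systems by Traffic Networks

Unless stated otherwise, each cell constructed below is flat, and its unassigned outflow leaves the network. We take $R_i=\delta_i+\bar D_i$, with $\bar D_i$ computed in the completed network at level $\bar\theta$. Such a cell satisfies (H2) and does not block while $x_i\le2\delta_i$.

Two kinds of cells recur.

- A *delay cell* is a flat cell with $\delta_i>\bar D_i$. If its successors never block along an entire solution, Lemma 3.1 gives $X_i<\delta_i$. Hence $f_i(t+1)=D_i(t)$, and the cell never blocks.
- A *probe* is a cell with drop exactly $\varepsilon$. Its demand equals $\delta_i$ only at $x_i=\delta_i$. If it stays there and its successors do not block, then $D_i\equiv\delta_i$.

### 5.1. The amplifier

Put

$$g=\frac{2}{2-\varepsilon},\qquad V_0=2-\frac\varepsilon4,\qquad \bar z=V_0-2+\frac g2,\qquad\phi(x)=\frac x{1+x}.$$

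Then

$$1<2\bar z<g\le4/3,\qquad\bar\theta V_0<2-\varepsilon/20. \tag{5.1}$$

For rational $0<\eta\le\varepsilon/80$, the *amplifier* consists of six cells:

| cell | capacity | routing |
|---|---|---|
| 1 | $\bar z/\eta$ | $1-\eta$ to cell 2, $\eta$ to the output |
| 2 | 2 | all to cell 3 |
| 3 | 2 | one half to cell 4 |
| 4 | 1 | all to cell 5 |
| 5 | 1 | all leaves the network |
| 6 | 2 | all to cell 5 |

Cell 3 has $R_3=2$ and $\kappa_3=\varepsilon$, so its drop is $\varepsilon$. Only cells 1 and 6 are fed from outside the amplifier. The *input* is $u=D_6$, and the *output* is $z=\eta f_1\le\bar z$. A copy at *scale* $\mu$ has all $\delta_i$, $R_i$ and flows multiplied by $\mu$.

**Lemma 5.1:** *Consider an entire solution of a network that satisfies (H2) and contains an amplifier. Suppose that $u\le1/2$ and $D_1\le V\le\bar\theta V_0$, and put $\Phi=\phi(X_6)$. Then $X_6\le1$, $\Phi\le\sup_tu(t)$ and $Y_3\ge2-g\Phi$. If the output is never blocked, then*

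$$z\le\max(\eta V,\ V-2+g\Phi). \tag{5.2}$$

*In particular, if $u\le\varepsilon/40$, then $f_3(X_3)>\bar\theta V_0$ whenever $X_3>2$, and an output that is never blocked satisfies $z\le\varepsilon/40$.*

**Proof:** We apply Lemma 3.1 to each cell in turn. For cell 5, $h(f)=f$ gives $Y_5\ge1$. Since $f_4\le1$, cell 6 admits $h=\phi$. Thus $\phi(f_6(X_6))\le\sup u\le1/2$, which gives the first two claims. For cell 4, $h(f)=f/(1+X_6)$ gives $Y_4\ge1-\Phi$.

For cell 3, take $h(f)=f/2+\min(f/2,1-\Phi)$. If $Y_3<2$, then $f:=f_3(X_3)=2-\varepsilon(2-Y_3)>Y_3$. The inequality $h(f)\le Y_3$ then forces $f/2+1-\Phi\le Y_3$, that is, $Y_3\ge2-g\Phi$.

For cell 2, $h(f)=\min(f,2-g\Phi)$ gives $Y_2\ge2-g\Phi$. For cell 1, take $h(f)=\eta f+\min((1-\eta)f,2-g\Phi)$. Then $h(f_1(X_1))\le V$ gives (5.2). The last assertion follows from $g\Phi\le\varepsilon/30$ and (5.1). $\lhd$

With $D_1=V_0$ and $u=1/2$, the amplifier has the steady state

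$$x_6=1,\quad y_5=1,\quad y_4=\tfrac12,\quad y_3=y_2=2-\tfrac g2,\quad x_1=\bar z/\eta,\quad z=\bar z. \tag{5.3}$$

In this state, cells 2–5 satisfy $x_i>\delta_i$ and $y_i<D_i$.

A *linear amplifier* is one with $\eta=\varepsilon/80$, with constant inflow $V_0$, and with the capacity of cell 1 doubled. Near (5.3), with $y_5\equiv1$ and unblocked outputs, it obeys

$$\begin{aligned}x_6^+&=x_6-\phi(x_6)+u, & y_4^+&=(1-c)y_4+c(1-\phi(x_6)),\\ y_3^+&=(1-c)y_3+c\big(1-\varepsilon+\tfrac\varepsilon2y_3+y_4\big), & y_2^+&=(1-c)y_2+cy_3,\\ z^+&=(1-\eta)z+\eta(V_0-y_2).\end{aligned}\tag{5.4}$$

The system from $\phi(x_6)-1/2$ to $z-\bar z$ is linear and stable. Its frequency response $G(\omega)$ is continuous, with $G(0)=g$.

Feed the fraction $1/g$ of the output back to cell 6, together with the constant inflow $1/2-\bar z/g=\varepsilon/(4g)$. Then every $u$ near $1/2$ gives a steady state, with

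$$z=\bar z+g(u-1/2),\qquad f_3=2-\varepsilon gu. \tag{5.5}$$

We call this network the *memory*. Its spare flows $\varepsilon z/2$ and $f_3/2$ are affine in $u$, with slopes of opposite signs.

### 5.2. The clock

**Lemma 5.2:** *Given $T_0$, one can compute $T\ge T_0$, a rational network with constant inflows, and a rational $T$-periodic solution with the following properties. The network satisfies (H1) and (H2), and its drops are at most $\varepsilon$. One cell sends a flow $C(t)/2$ out of the network, where $\hat C(k)\ne0$ for $k=1,\dots,T-1$.*

**Proof:** Take a linear amplifier and feed the fraction $1/g$ of its output back to cell 6. Put $\omega=2\pi/T$, and fix $T\ge\max(T_0,4)$ so large that

$$E=\frac{4e^{\mathrm i\omega}-3}{G(\omega)}-\frac1g$$

satisfies $|E|<\varepsilon/16$.

Prescribe $\phi(x_6(t))=1/2+\nu s(t)$, where $\nu>0$ is rational and $s$ is rational, $T$-periodic and of mean zero. Equations (5.4) determine rational periodic values of all the variables, including the required input $u$. Below, $o(1)$ refers to the limit $\nu\to0$, $s\to\mathrm{Re}(e^{\mathrm i\omega t}/G(\omega))$. Since $(\phi^{-1})'(1/2)=4$, we have

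$$z=\bar z+\nu(\cos\omega t+o(1)),\qquad r:=u-\frac zg=\frac\varepsilon{4g}+\nu\big(\mathrm{Re}(Ee^{\mathrm i\omega t})+o(1)\big).$$

It remains to supply the missing input $r$.

Fix a rational $\nu'$ with $0<2\nu'<\frac\varepsilon2(1-\cos\omega)$. Send the remaining output $\varepsilon z/2$ to a flat cell of capacity $\varepsilon z(0)/2-\nu\nu'$. Close to the limit, this cell holds back $\nu\nu'$ vehicles for one step in each period. Its outflow is therefore

$$C(t+1)=\varepsilon z(t)/2-\nu\nu'\langle1\rangle(t).$$

For $k\not\equiv0,\pm1$, the quantity $|\hat C(k)|/\nu$ tends to $\nu'|1-e^{\mathrm ik\omega}|>0$. For $k\equiv\pm1$, its limit is at least $\varepsilon T/4-2\nu'\ge\varepsilon T/8$.

Define $\alpha$ by $\hat\alpha(0)=1/2$ and $\hat\alpha(k)=\hat r(k)/\hat C(k)$ for $k\not\equiv0$. It is rational, being the unique solution of a rational linear system. In the limit, $|\hat\alpha(\pm1)|<1/4$ and $\hat\alpha(k)=0$ for $k\not\equiv0,\pm1$. Hence all $\alpha(\tau)$ are positive close to the limit.

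For $\tau=0,\dots,T-1$, send the fraction $\alpha(\tau)$ of $C$ through $\tau$ delay cells to cell 6. This uses half of $C$ and supplies $r$ up to a constant. The constant tends to $\varepsilon/(4g)-\varepsilon\bar z/4$, which is positive by (5.1), so we supply it as an external inflow. All requirements are decidable for rational $T,\nu,\nu',s$, so suitable values can be found by enumeration. $\lhd$

For every rational $T$-periodic $b$, there are rational $\alpha(\tau)\ge0$ such that $\sum_\tau\alpha(\tau)C(t-\tau)-b(t)$ is constant. Indeed, solve for the non-constant Fourier coefficients and add a large constant to $\alpha$.

Now put the memory in the state $u=1/2+\nu(\theta-1)$, with a fixed small rational $\nu>0$. Together with delay cells, the clock and the memory can then deliver any finite family of flows

$$o_j+\lambda\big(b_j(t)+\theta b_j'\big),\qquad\theta\in[1,\bar\theta]. \tag{5.6}$$

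Here the $b_j$ are prescribed rational $T$-periodic sequences, the $b_j'$ are prescribed rationals, $\lambda>0$ is a sufficiently small rational, and the $o_j$ are rational constants. The level $\theta$ enters only through the state of the memory.

### 5.3. The core network

**Proposition 5.3:** *From a guarded system one can compute a rational network, the core, with drops at most $\varepsilon$, which satisfies (H1) and (H2). It has a distinguished set of probes, whose outflows leave the network. Its inflows are independent of $\theta$, except for an inflow $\theta v_0$ to one probe of capacity at least $4v_0$.*

*For $\theta\in[0,\bar\theta]$, there is an entire solution with all probes constantly at their critical contents if and only if there is a $\theta$-run. A periodic solution of this kind yields a periodic run.*

**Proof:** We build a generator, which produces signals from a given run, and a checker, which verifies them. The generator is only required to have the intended solutions. The converse implication will use the checker alone.

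*Step 1: Arithmetic on pulse trains.* Put $q=c\varepsilon/3$. We use flat cells and *drop cells*, the latter with $\kappa=\varepsilon/3$. Write $x=\delta+\lambda\xi$. In the absence of blocking, the outflow of a cell is $\delta+\lambda\psi(\xi)$, where $\psi(\xi)=\min(\xi,0)$ for a flat cell and $\psi(\xi)=\min(\xi,-q\xi)$ for a drop cell. If the inflow is $\delta+\lambda u$, then

$$\xi^+=\xi-\psi(\xi)+u. \tag{5.7}$$

We work modulo rational $T$-periodic sequences that do not depend on the run, since these will be supplied by (5.6). Let $T\ge5$, $u=\langle e\rangle$ and $B\ge2\sup|e_k|$. The table lists solutions of (5.7), writing $e$ for $e_k$. All unlisted values of $\xi$ equal $-B$.

| cells | $\xi(kT+1),\xi(kT+2),\dots$ | output | delay |
|---|---|---|---|
| flat | $e-B,\ -e-B$ | $\langle e\rangle$ | 1 |
| flat | $e,\ -\min(e,0)-B$ | $\langle\min(e,0)\rangle$ | 1 |
| drop | $e+B,\ qe-B$ | $\langle-qe\rangle$ | 1 |
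| drop, feeding | $e-B,\ B-e,\ -(1+q)e-B$ | | |
| a flat cell | $-B,\ e+B,\ (1+q)e-B,\ -(1+q)e-B$ | $\langle(1+q)e\rangle$ | 3 |

Each row is checked by substitution in (5.7). In the last gate, the first cell emits $e,\ qe,\ -(1+q)e$, and the second cell combines the first two terms.

Repeating the last gate gives arbitrarily large gain. Turning rates then give fan-out and multiplication by any non-negative rational, and merging gives addition. Thus every function composed of rational affine maps and minima can be applied to bounded pulse trains, with a delay independent of $T$.

Number the pairs $(K_i,A_i)$ by $0,\dots,m-1$. Given a run, let $r_k$ be the stack code of $i_ki_{k+1}\dots$, and put $\iota_i(r)=\max(0,1-2m\,\mathrm{dist}(r,J_i))$. Then $\iota_i(r_k)$ is the indicator of $i_k=i$. For a computable large $M$, with a componentwise minimum,

$$\zeta_{k+1}=\min_i\big(A_i\zeta_k+M(1-\iota_i(r_k))(1,\dots,1)'\big),\qquad r_{k+1}=2mr_k-2\sum_ii\,\iota_i(r_k).$$

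Build a circuit for this map. By Lemma 5.2, choose $T\ge5$ larger than its delay. Pad all paths to delay $T$ and close the loop. We let the fed-back flows lose a positive fraction to the outside, compensated by gain, so that (H1) holds. For every run, the loop has a solution carrying $\langle\zeta\rangle$ and $\langle r\rangle$.

*Step 2: A system of constraints.* Consider unknown two-sided sequences $\chi,\sigma_0,\dots,\sigma_{m-1}$ with values in $\{0,1\}$, $Z$ with values in $\Re^d$, and $w_1$. Require $w_1\equiv\theta$ and, for all $t$,

$$\sum_{\tau=0}^{T-1}\chi(t-\tau)=1,\qquad\chi(t)\le\sum_i\sigma_i(t),\qquad\ell\big(Z(t),Z(t+T),w_1(t)\big)\le M'\big(2-\chi(t)-\sigma_i(t)\big). \tag{5.8}$$

The last condition is imposed for each $i$ and each affine inequality $\ell\le0$ in the description of $\{(\zeta,A_i\zeta,\theta):(\zeta,\theta)\in K_i\}$.

In any solution, the times with $\chi=1$ are spaced by $T$, and sampling $Z$ at these times gives a $\theta$-run. Conversely, for a computable large $M'$, every run gives a *canonical* solution. In it, $\chi$ is the indicator of $T\mathbb Z$, $Z=\langle\zeta\rangle$, and $\sigma_i(t)=\langle\iota_i(r)\rangle(t)+\chi(t-1)$.

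Translate $Z$ so that its canonical values are non-negative, and introduce slack sequences. For each sequence $w$, also introduce a complement $\bar w$ and the equation $w+\bar w=B'$, where $B'$ bounds all canonical values. Use the complements to remove negative coefficients. We obtain an equivalent system, as far as existence of a run is concerned, in non-negative sequences $w_j$. It consists of:

1. finitely many equations $\sum_{j,\tau\ge0}\alpha_{j,\tau}w_j(t-\tau)=\beta$, with finitely many terms and rational $\alpha_{j,\tau}\ge0$;
2. the condition $w_1\equiv\theta$;
3. the condition $w_j(t)\in\{0,1\}$ for certain $j$.

Each canonical $w_j$ is a sum of shifted pulse trains computable by Step 1, a rational periodic sequence, and a rational multiple of $\theta$.

*Step 3: The generator.* Extend the circuit by one flat *output cell* for each $w_j$, with $\xi_j=-w_j$ up to a common time shift. For every run, all cells of the circuit then satisfy

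$$\xi_j^+=\xi_j-\psi_j(\xi_j)+\sum_ip_{i,j}\psi_i(\xi_i)+b_j(t)+\theta b_j'.$$

The terms $b_j,b_j'$ do not depend on the run, and the $\xi_j$ have a computable bound. Supply the flows (5.6), add an external inflow $N$ to every circuit cell, and define the capacities by

$$\delta_j=N+o_j+\sum_ip_{i,j}\delta_i.$$

For large $N$, we have $0\le\delta_j+\lambda\xi_j\le2\delta_j$ and $\bar D_j\le2\delta_j$. Hence no circuit cell blocks along these solutions, $R_j\le3\delta_j$, and all drops are at most $\varepsilon$. Thus every run is realized with output demands

$$f_j=\delta_j-\lambda w_j. \tag{5.9}$$

Along an arbitrary solution, we use (5.9) as the definition of $w_j$. Then $w_j\ge0$ holds automatically.

*Step 4: The checker.* Let $\vartheta>0$ be a rational so small that the fractions taken below from each output cell sum to at most 1. Delayed flows are produced by chains of delay cells.

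For each equation of type 1, add a probe that receives $\vartheta\sum\alpha_{j,\tau}f_j(t-\tau)+b$. Its capacity is $\vartheta(\sum\alpha_{j,\tau}\delta_j-\lambda\beta)+b$, where the constant inflow $b$ makes this number positive. Its inflow equals its capacity exactly when the equation holds.

For condition 2, put $v_0=\vartheta\lambda$. Add a probe of capacity $\vartheta\delta_1+b\ge4v_0$ that receives $\vartheta f_1(t)+b+\theta v_0$. Its inflow equals its capacity exactly when $w_1(t)=\theta$.

For a binary sequence $w$, let $f=\delta-\lambda w$ and $\bar f$ be the output demands for $w$ and $\bar w$. Add two flat cells $\mathsf a,\mathsf b$ and a probe. Cell $\mathsf a$ sends half of its demand to $\mathsf b$ and half to the probe. Cell $\mathsf b$ has capacity 1 and external inflow 2, and its outflow leaves the network.

Along every entire solution, $y_{\mathsf b}\equiv1$. Indeed, Lemma 3.1 gives $y_{\mathsf b}\ge1$. Also $x_{\mathsf b}^+\ge x_{\mathsf b}-f_{\mathsf b}+\min(y_{\mathsf b},2)$, and the right side is non-decreasing in $x_{\mathsf b}$. Evaluating at $\inf_tx_{\mathsf b}$ gives $y_{\mathsf b}\le1$.

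Consequently, while $\mathsf a$ is below its critical content and the probe does not block,

$$x_{\mathsf a}^+=\Psi(x_{\mathsf a})+D_{\mathsf a},\qquad\Psi(x)=\frac x2-\frac x{4+x}. \tag{5.10}$$

The function $\Psi$ is strictly convex on $\Re_+$, with $0<\Psi'<1/2$. Put $\gamma=\vartheta\lambda$ and $\Delta=\Psi(x_0+\gamma)-\Psi(x_0)\in(0,\gamma)$. Feed $\mathsf a$ with $\vartheta\bar f(t)+(\Delta/\lambda)f(t-1)$ and a constant inflow. For a large rational $x_0$, the constant can be chosen positive and such that, when $w+\bar w=B'$,

$$D_{\mathsf a}(t)=x_0-\Psi(x_0)+\gamma w(t)-\Delta w(t-1).$$

Take $\delta_{\mathsf a}>\max(2\bar D_{\mathsf a},x_0+\gamma)$. The probe additionally receives $\vartheta f(t-1)/2$, and has capacity $(x_0+\vartheta\delta)/2$. Its inflow equals its capacity exactly when $x_{\mathsf a}(t)=x_0+\gamma w(t-1)$. If this holds for all $t$, then (5.10) becomes

$$\Psi(x_0+\gamma w)-\Psi(x_0)=\Delta w.$$

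By strict convexity, this is equivalent to $w\in\{0,1\}$.

*Step 5: Conclusion.* Given a run, the formulas above define an entire solution with all probes at their critical contents.

Conversely, take any such entire solution. The probes do not block. Lemma 3.1 with $h(f)=f/2$ shows that each cell $\mathsf a$ stays below its critical content. Going backwards along each chain, all delay cells of the checker act as exact delays. Step 4 now shows that the sequences defined by (5.9) satisfy conditions 1–3. By Step 2 they give a $\theta$-run, which is periodic if the solution is. $\lhd$

## 6. Global Stability Results

**Proof of Theorem 2.2(b):** Apply Proposition 4.2 and then Proposition 5.3. We embed the resulting core in a larger network.

*Construction.* Add an amplifier, called the *latch*, with $\eta=\varepsilon/80$ and constant inflow $V_0$ to its cell 1.

Replace each $\theta$-independent inflow $b>0$ of the core and of the latch by a flat *source cell* of capacity $2b$. This cell sends half of its demand to the original destination and half to a new probe of capacity $b$.

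Send a fraction $\alpha$ of the output of the latch, and a fraction $\beta$ of the demand of every probe, to cell 6 of the latch. By (5.1), we can choose rational $\alpha,\beta\in(0,1)$ with

$$\alpha g>1,\qquad\alpha\bar z+\beta\sum_{\text{probes}}\delta_j=\frac12. \tag{6.1}$$

Next, add a *cascade* of amplifiers at scales $\mu_l=(1-\alpha)(2\bar z)^l$, $l=1,\dots,L$, with a common parameter $\eta$ to be chosen. Amplifier $l$ has external inflow $\theta\mu_lV_0$. The first amplifier takes the rest of the output of the latch as its input. Each later one takes the output of its predecessor. Every input is thus at most $1/2$ on its own scale.

Choose $L$ so that $\mu_L\bar z$ exceeds the total capacity of the source cells. Route the last output so that each source cell has attempted inflow equal to its capacity when this output is $\mu_L\bar z$. Now all external inflows are proportional to $\theta$. Assumptions (H1) and (H2) hold, and all drops are at most $\varepsilon$.

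*Choice of $\eta$.* Consider $x^*$ at level $\bar\theta$ as $\eta\to0$. Outside the cascade, all components tend to zero, with three exceptions. The component at the probe with inflow $\theta v_0$ tends to $\bar\theta v_0$, which is less than half of its capacity. The components at cells 5 and 6 of the latch tend to $\beta\bar\theta v_0<1/2$.

In each cascade amplifier, on its own scale, $x_1^*=\bar\theta V_0$, $x_2^*=x_3^*<\bar\theta V_0<2$ and $x_6^*\to0$. Also $x_4^*$ and $x_5^*$ tend to $\bar\theta V_0/2<1$. Hence we can compute $\eta$ such that the network is admissible and, at every level,

$$x_i^*<f_i(a_i)\quad\text{for every cell other than the cells 3 of the cascade.} \tag{6.2}$$

*If there is a $\theta$-run, then some solution does not converge to $x^*$.* In this case $\theta\ge1$. Start the core on the solution from Proposition 5.3. Start the source cells and the new probes at their critical contents, and the latch and the cascade in the state (5.3).

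A flat cell with $x_i\ge\delta_i$ keeps this property as long as its attempted inflow is at least its outflow. Indeed, (H2) gives $x_i+\min(y_i,D_i)\ge\delta_i+D_i$. This applies to each source cell. It also applies to cell 1 of each cascade amplifier, whose outflow is at most $\mu_lV_0$.

By induction on time, the demands of these cells are constant, the core follows its prescribed solution, and all other cells keep their contents. Here (6.1) keeps the input of the latch at $1/2$. The probes stay at $\delta_j>x_j^*$, so this solution does not converge to $x^*$.

*Every entire solution other than $x^*$ yields a $\theta$-run.* Take an entire solution at any level in $[0,\bar\theta]$. By Lemma 5.1, no cell 6 of the latch or the cascade ever blocks. Hence the outflows of the probes and the outputs of all these amplifiers, except possibly the last, are never blocked. Let $\Phi=\phi(X_6)\le1/2$ and $z_{\max}=\sup_tz(t)$ refer to the latch. By Lemma 5.1 and (6.1),

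$$\Phi\le\tfrac12-\alpha(\bar z-z_{\max}),\qquad z_{\max}\le\max\Big(\frac\varepsilon{40},\ \bar z-g\big(\tfrac12-\Phi\big)\Big).$$

Suppose first that $\Phi<1/2$. If $z_{\max}>\varepsilon/40$, these inequalities give $\frac12-\Phi\ge\alpha g(\frac12-\Phi)$, which contradicts (6.1). Thus $z_{\max}\le\varepsilon/40$. By induction along the cascade and Lemma 5.1, every cascade input is at most $\varepsilon/40$ on its own scale. Each cell 3 of the cascade therefore satisfies the hypothesis of Lemma 3.2. By (6.2), so does every other cell, and the solution is $x^*$.

Suppose now that $\Phi=1/2$, that is, $X_6=1$. Passing to a limit of shifts, we may assume $x_6(0)=1$. We have

$$x_6(t+1)\le x_6(t)-\phi(x_6(t))+u(t),\qquad x_6\le1,\qquad u\le\tfrac12,$$

and $x-\phi(x)$ is strictly increasing. Backward induction gives $x_6(t)=1$ and $u(t)=1/2$ for all $t<0$. By (6.1), every probe is at its critical content for all $t<0$. A limit of shifts towards $-\infty$ has this property for all $t$.

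The new probes then force every source cell to have demand $2b$ at all times. The cells of the core therefore obey exactly the equations of the core with its original inflows. Proposition 5.3 gives a $\theta$-run.

*Conclusion.* By Proposition 3.3, $x^*$ is GES exactly when there is no $\theta$-run. Proposition 4.2 gives the formula for $\Lambda$. Finally, every limit of shifts of a periodic solution is itself a shift of that solution. A periodic solution other than $x^*$ would thus give a periodic run, and there is none. The proof is complete. $\lhd$

## 7. Concluding Remarks

For admissible networks, GES always has a finite certificate, namely the integer $m$ in Proposition 3.3(iii). Theorem 2.2 shows that, on the interval $[1,1+\varepsilon/10]$, this is the only restriction on the stability set once a drop of size $\varepsilon$ is allowed. The trade-off anticipated in [12] therefore cannot be removed for general networks. Nor is there a computable bound on the recovery time $m$ of the stable networks, since such a bound would make GES decidable.

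The following questions remain open:

- whether undecidability persists for acyclic networks;
- how many cells it requires;
- what the best approximation factor for the critical level is, between $1+\varepsilon/10$ and $1/(1-\varepsilon)$.
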